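\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\Span}{\operatorname{span}}

\begin{document}

\title{Approximate Controllability of Whole Trajectories for the\\
Time-Fractional Porous Medium Equation with $m>1+\alpha$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the signed porous medium equation with a Caputo derivative of order
$0<\alpha<1$, exponent $m>1+\alpha$ and Dirichlet conditions. On a smooth bounded
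domain, every nonempty open subset supports a smooth profile $b$ with the following
property. A scalar control multiplying $b$, and acting only during an arbitrarily
short initial period, can make the solution follow any prescribed continuous path on
a later compact time interval, up to an arbitrarily small uniform error in $L^{m+1}$.
For control spaces containing an element whose Green potential is nonzero almost
everywhere, we give a necessary and sufficient condition for this property.
Under the same condition, one open-loop control brings all solutions with initial
data and disturbances in a given bounded set close to a given final state in $H^{-1}$.
This covers degenerate fractional inclusions with bounded multi-valued, delay and
nonlocal terms. The proof uses the memory of the equation as an actuator.
\end{abstract}


\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected open set. The subject
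of this paper is the degenerate control system
\begin{equation}
\label{eq:pme}
D_t^\alpha w-\Delta(|w|^{m-1}w)=f+v \ \text{ in }\Omega\times(0,T),
\qquad w|_{\partial\Omega}=0,\qquad w(0)=w_0,
\end{equation}
together with the inclusion with nonlocal initial condition
\begin{equation}
\label{eq:incl}
D_t^\alpha w-\Delta(|w|^{m-1}w)\in\mathcal G(t,w)+v,
\qquad w|_{\partial\Omega}=0,\qquad w(0)+\mathcal H(w)=\bar w .
\end{equation}
Here $D_t^\alpha$ is the Caputo derivative, $0<\alpha<1$ and $m>1+\alpha$. Thus every
$m\ge2$ is allowed at every order. The control $v(t)$ takes values in a linear space
$E$ of spatial profiles, and neither $v$ nor $w$ is subject to a sign constraint.
The multi-valued map $\mathcal G$ and the map $\mathcal H$ may depend on the whole
trajectory. Equation \eqref{eq:pme} is a model of anomalous moisture transport in
porous materials \cite{Plo}. Its well-posedness and decay are studied in
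\cite{Akagi,Grip,VZ,WWZ}.

The usual controllability theory for nonlinear fractional systems is perturbative.
The principal part is linear and approximately controllable, and a fixed point argument
carries this property over to bounded nonlinear terms \cite{SRM}. Debbouche and Torres
\cite{DT} followed this approach for delay inclusions, with an additional control in
the nonlocal initial condition. They closed by asking about approximate controllability
of degenerate fractional inclusions. We address the deterministic form of this question
for degenerate diffusion, where there is no controllable linear part to start from.

The linear time-fractional diffusion equation is approximately controllable from any
open set \cite{FY}, but it cannot be brought exactly to rest \cite{LZ}; see also
\cite{Lack} and the survey \cite{CCEM}. For nonlinear diffusion with $\alpha=1$,
D\'\i az and Ramos \cite{DR} found an obstruction when $m<1$ and proved approximate
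controllability in negative Sobolev spaces for nonlinearities that are essentially
linear at infinity. There are also local results \cite{Ges,LiuZhang}, and a
one-dimensional global result that uses both boundary controls and a spatially
constant source \cite{CDDM}. We know of no earlier controllability theorem for
\eqref{eq:pme} with $\alpha<1$ and $m>1$.

Our starting point is the control of the initial datum in \cite{DT}. In a Caputo
equation that datum acts as a source at all later times. The rest of the past does
the same: after time $t_0$, the history on $(0,t_0)$ produces the source
\begin{equation}
\label{eq:intro-memory}
\frac{\alpha}{\Gamma(1-\alpha)}\int_0^{t_0}(t-\sigma)^{-1-\alpha}w(\sigma)\,d\sigma ,
\end{equation}
which is distributed over all of $\Omega$. We show that the nonlinearity allows us to
prescribe this source approximately. The consequences are as follows.

Suppose that $E$ contains a profile whose Green potential is nonzero almost everywhere.
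Theorem~\ref{thm:main} says that approximate controllability at time $T$ is then
equivalent to a condition on $E$ that involves neither $\alpha$ nor $T$. When this
condition holds, a control that stops at time $t_0$ can impose any continuous path on
$[t_1,T]$, $t_1>t_0$, up to an arbitrarily small error. Moreover, a single open-loop
control steers all solutions of \eqref{eq:incl} close to a given final state in $H^{-1}$,
provided $\mathcal G$ and $\mathcal H$ are bounded (Corollary~\ref{cor:incl}).
Theorem~\ref{thm:one} says that, when $\partial\Omega$ is smooth, one suitably chosen
profile supported in any given open set is enough.

Both the memory and the nonlinearity are needed. If $\alpha=1$ and $f=0$, the $H^{-1}$
norm cannot increase once the control stops, so arbitrary paths cannot be followed.
If $m=1$, one scalar control does not even give approximate controllability when the
Laplacian has a multiple eigenvalue.

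Several ideas in the proof have precedents. Enlarging a control space step by step by
means of large inputs is the saturation method of Agrachev and Sarychev \cite{AS};
see also \cite{GHM}. Changing an effective nonlinearity by a fast oscillating input is
known as dither \cite{ZS}. The density argument for the kernels in
\eqref{eq:intro-memory} is of the kind behind the approximation theorems of Bucur
\cite{Bucur} and of Dipierro, Savin and Valdinoci \cite{DSV}, where the past can be
chosen freely. Producing products of potentials by differentiating a nonlinearity is
familiar in inverse problems \cite{LLLS}. The new step is to create a suitable past
with the available controls. A short pulse deposits a prescribed mass in the memory,
and a dither prevents the subsequent evolution from adding anything to it.

Section~\ref{sec:2} collects the tools and proves a comparison estimate that allows
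sources with a nonintegrable singularity in time. Section~\ref{sec:3} contains the main
results and their proofs, Section~\ref{sec:4} gives an explicit example, and
Section~\ref{sec:5} lists what remains open.


\section{Preliminaries}
\label{sec:2}

Throughout, $0<\alpha<1$, $m>1+\alpha$, and
\[
\varphi(r)=|r|^{m-1}r,\qquad q=\frac1m,\qquad \gamma=\frac{1+\alpha}{m}<1 .
\]
All spaces are real, and all time intervals lie in $[0,T]$. Let $X=H^{-1}(\Omega)$, and
let $G=(-\Delta)^{-1}:X\to H^1_0(\Omega)$. We give $X$ the scalar product
$\langle z,z'\rangle=\int_\Omega\nabla Gz\cdot\nabla Gz'$ and denote its norm by
$\|\cdot\|$. Set
\[
Aw=-\Delta\varphi(w),\qquad
D(A)=\{w\in L^{m+1}(\Omega):\varphi(w)\in H^1_0(\Omega)\}\supset C_c^\infty(\Omega).
\]
This operator is the subdifferential in $X$ of the lower semicontinuous convex function
$\Phi(w)=\frac1{m+1}\int_\Omega|w|^{m+1}$, see \cite{Brezis}. It satisfies
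$A(cw)=\varphi(c)Aw$ for $c\in\mathbb R$. It is a bijection onto $X$, with
$A^{-1}z=\varphi^{-1}(Gz)$. For $w,\hat w\in D(A)$,
\begin{equation}
\label{eq:diss}
\begin{split}
\cD(w,\hat w)&:=\langle Aw-A\hat w,w-\hat w\rangle
=\int_\Omega(\varphi(w)-\varphi(\hat w))(w-\hat w)\\
&\ge c\int_\Omega(|w|+|\hat w|)^{m-1}|w-\hat w|^2
\ge c\|w-\hat w\|_{L^{m+1}}^{m+1}\ge c_0\|w-\hat w\|^{m+1}.
\end{split}
\end{equation}
In particular, $A^{-1}:X\to X$ is continuous.

For $t>0$ put
\[
g_\nu(t)=\frac{t^{\nu-1}}{\Gamma(\nu)},\qquad
k(t)=-g_{1-\alpha}'(t)=\frac{\alpha}{\Gamma(1-\alpha)}\,t^{-1-\alpha}.
\]
A function $p$ on $(s,s')$ is extended by zero to the left of $s$. We write
$I_s^\nu p=g_\nu*p$ and $\partial_s^\alpha p=(g_{1-\alpha}*p)'$, the derivative being
taken in distributions on $(-\infty,s')$. Then $I_s^\alpha\partial_s^\alpha p=p$. For
scalar integrable functions, $\partial_s^\alpha y\le\phi$ therefore implies
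$y\le I_s^\alpha\phi$. Let $W(s,s')$ be the set of $p\in L^1(s,s';X)$ with
$\partial_s^\alpha p\in L^1(s,s';X)$. The Caputo derivative in \eqref{eq:pme} is
$\partial_0^\alpha(w-w_0)$.

For Lipschitz $p$ one has Marchaud's formula
\begin{equation}
\label{eq:marchaud}
\partial_s^\alpha p(t)=g_{1-\alpha}(t-s)p(t)
+\int_s^tk(t-\sigma)(p(t)-p(\sigma))\,d\sigma .
\end{equation}
By density it gives, for $p\in W(s,s')$ and smooth scalar $\chi$,
\begin{equation}
\label{eq:comm}
\partial_s^\alpha(\chi p)=\chi\,\partial_s^\alpha p+\mathcal C_\chi p,\qquad
\mathcal C_\chi p(t)=\int_s^tk(t-\sigma)(\chi(t)-\chi(\sigma))p(\sigma)\,d\sigma .
\end{equation}
Let $\rho_\lambda$ be the function on $(0,\infty)$ with Laplace transform
$\lambda/(\lambda+z^\alpha)$. It is a probability density, it is an approximate identity
as $\lambda\to\infty$, and
\begin{equation}
\label{eq:yosida}
\rho_\lambda*\partial_s^\alpha p=\lambda(p-\rho_\lambda*p).
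\end{equation}

\begin{lemma}[Cf.\ \cite{Akagi,VZ}]
\label{lem:convex}
Let $\Psi\ge0$ be a lower semicontinuous convex function on a Hilbert space, with
$\Psi(0)=0$. Let $p$ and $\partial_s^\alpha p$ be integrable, and let
$\xi(t)\in\partial\Psi(p(t))$ be measurable. Assume either that $\xi$ is bounded, or
that $\xi$ and $\partial_s^\alpha p$ are square integrable. Then
$\partial_s^\alpha\Psi(p)\le\langle\partial_s^\alpha p,\xi\rangle$ in distributions.
\end{lemma}

\begin{proof}
The function $\Psi(p)\le\langle\xi,p\rangle$ is integrable. By \eqref{eq:yosida},
convexity and Jensen's inequality,
\[
\langle\rho_\lambda*\partial_s^\alpha p,\xi\rangle
\ge\lambda\bigl(\Psi(p)-\Psi(\rho_\lambda*p)\bigr)
\ge\lambda\bigl(\Psi(p)-\rho_\lambda*\Psi(p)\bigr)
=\partial_s^\alpha\bigl(\rho_\lambda*\Psi(p)\bigr).
\]
Let $\lambda\to\infty$.
\end{proof}

\begin{proposition}[See \cite{Akagi}]
\label{prop:wp}
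For $w_0\in L^{m+1}(\Omega)$ and $f+v\in L^2(0,T;X)$ there is a unique
$w\in L^2(0,T;X)$ such that $w(t)\in D(A)$ a.e., $Aw\in L^2(0,T;X)$ and
$\partial_0^\alpha(w-w_0)+Aw=f+v$.
\end{proposition}

This is what we call the solution of \eqref{eq:pme}. Lemma~\ref{lem:convex}, applied
to the norm, shows that two solutions with total sources $F,\hat F$ satisfy
\begin{equation}
\label{eq:contraction}
\|w-\hat w\|\le\|w_0-\hat w_0\|+I_0^\alpha\|F-\hat F\| .
\end{equation}
We only use sources in $L^\infty(0,T;X)$, and then $w\in C([0,T];X)$. Indeed, if
$w_0\in D(A)$, the delayed function $w(\cdot-\delta)$, set equal to $w_0$ on $(0,\delta)$,
is the solution for the delayed source, set equal to $Aw_0$ on $(0,\delta)$. The sources
converge in every $L^r(0,T;X)$, $r<\infty$, as $\delta\to0$, so \eqref{eq:contraction}
gives uniform continuity. General $w_0$ follow by density and \eqref{eq:contraction}.

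\begin{definition}
A \emph{trajectory} on $(s,s')$ is a function $w\in W(s,s')\cap L^\infty(s,s';X)$ with
$w(t)\in D(A)$ a.e.\ and $Aw\in L^1(s,s';X)$. For $s<a\le s'$ and $t>a$ we put
\[
\cL_sw=\partial_s^\alpha w+Aw,\qquad
\cM_{s,a}w(t)=\int_s^ak(t-\sigma)w(\sigma)\,d\sigma,\qquad
[w]_{s,a}=\sup_{s\le a_1\le a_2\le a}\Bigl\|\int_{a_1}^{a_2}w\,dt\Bigr\| .
\]
\end{definition}

The solution of \eqref{eq:pme} is a trajectory with $\cL_0w=g_{1-\alpha}w_0+f+v$.
Splitting the convolution at $a<s'$ shows that a trajectory on $(s,s')$ restricts to a
trajectory on $(a,s')$, with
\begin{equation}
\label{eq:restart}
\cL_aw=\cL_sw+\cM_{s,a}w\quad\text{on }(a,s').
\end{equation}
Since $k(t-\sigma)$ is positive and increasing in $\sigma$, an integration by parts gives
\begin{equation}
\label{eq:abel}
\|\cM_{s,a}w(t)\|\le[w]_{s,a}\,k(t-a),\qquad t>a .
\end{equation}
This holds for every integrable $w$. We therefore need to compare trajectories whose
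sources differ by a multiple of the nonintegrable function $k(t-a)$. Bounded sources
are of this type too, since $k\ge k(T)$ on $(0,T]$.

\begin{lemma}
\label{lem:universal}
Let $w,\hat w$ be trajectories on $(s,s')$ with
$\|\cL_sw-\cL_s\hat w\|\le Mk(t-s)+N$, and put $p=w-\hat w$. Then
\begin{equation}
\label{eq:universal}
\|p(t)\|\le K(t-s)^{-\gamma}+(N/c_0)^q\quad\text{a.e.},
\end{equation}
where $K$ depends only on $M,T,\alpha,m,\Omega$. For each compact interval
$J\subset(s,s')$ there is also a constant $C$, independent of $w,\hat w,N$, such that
\begin{equation}
\label{eq:integrated}
\int_J\cD(w,\hat w)\,dt\le C(1+N)\operatorname*{ess\,sup}_J\|p\| .
\end{equation}
\end{lemma}

\begin{proof}
Take $s=0$ and put $y=\|p\|$. For $\delta>0$ let
$r(t)=K\max(t,\delta)^{-\gamma}+(N/c_0)^q$. By \eqref{eq:marchaud}, for $t>\delta$,
\[
\partial_0^\alpha r(t)\ge-K\int_0^tk(t-\sigma)(\sigma^{-\gamma}-t^{-\gamma})\,d\sigma
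=-c_1Kt^{-\gamma-\alpha}.
\]
The constant $c_1$ is finite because $\gamma<1$. Also
$c_0r^m\ge c_0K^mt^{-1-\alpha}+N$ for $t>\delta$. Choose $K\ge1$ with
\[
c_0K^m\ge Mk(1)+c_1KT^{1-\gamma},
\]
and then $\delta$ with $K\delta^{-\gamma}>\|y\|_{L^\infty}$. Thus $y>r$ can occur only
for $t>\delta$. Apply Lemma~\ref{lem:convex} on $X\times\mathbb R$ to the convex function
$(p,r)\mapsto(\|p\|-r)^+$. By \eqref{eq:diss},
\[
\partial_0^\alpha(y-r)^+\le
\mathbf 1_{\{y>r\}}\bigl(Mk+N-c_0r^m-\partial_0^\alpha r\bigr)\le0 .
\]
Hence $y\le r$, which proves \eqref{eq:universal}.

Lemma~\ref{lem:convex} also gives $\partial_0^\alpha y+\cD/y\le Mk+N$, where $\cD/y$
is taken to be zero when $y=0$. Test this inequality with $\chi\in C_c^\infty(0,s')$,
$\chi\ge\mathbf 1_J$. Since $\|y\|_{L^1}\le C(1+N)$ by \eqref{eq:universal}, we obtain
$\int_J\cD/y\le C(1+N)$. This implies \eqref{eq:integrated}.
\end{proof}

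The next lemma says that a trajectory of large amplitude is insensitive to its source.

\begin{lemma}
\label{lem:stiff}
Let $w_n,\hat w_n$ be trajectories on $(s,s')$ with
$\|\cL_sw_n-\cL_s\hat w_n\|\le Mk(t-s)$. If $|w_n|\to\infty$ in measure on
$\Omega\times(s,s')$, then $\int_s^{s'}\|w_n-\hat w_n\|\,dt\to0$.
\end{lemma}

\begin{proof}
Put $p_n=w_n-\hat w_n$ and fix a compact interval $J\subset(s,s')$. By
Lemma~\ref{lem:universal}, $\int_J\cD(w_n,\hat w_n)$ is bounded. Split $\Omega\times J$
according to whether $|w_n|\ge\Lambda$. Then \eqref{eq:diss} and H\"older's inequality give
\[
\int_J\int_\Omega p_n^2\le C\Lambda^{1-m}
+C\,\bigl|\{|w_n|<\Lambda\}\bigr|^{\frac{m-1}{m+1}} .
\]
Letting $n\to\infty$ and then $\Lambda\to\infty$, we get $p_n\to0$ in $L^2(\Omega\times J)$,
hence in $L^1(J;X)$. Outside $J$ use the integrable bound
$\|p_n(t)\|\le K(t-s)^{-\gamma}$.
\end{proof}


\section{Main Results}
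\label{sec:3}

Let $E$ be a linear subspace of $X$. An \emph{$E$-control} on $[s,s']$ is a continuous
function with values in a finite-dimensional subspace of $E$ that vanishes at $s$ and $s'$.
It is extended by zero outside $[s,s']$. We use the following hypotheses.
\begin{itemize}
\item[(H$_1$)] $0<\alpha<1$ and $m>1+\alpha$.
\item[(H$_2$)] There is $b_0\in E$ with $Gb_0\ne0$ a.e.\ in $\Omega$.
\item[(H$_3$)] The only closed linear subspace $S\subset X$ with $E\subset S$ and
$A^{-1}S\subset S$ is $X$.
\end{itemize}
Hypothesis (H$_2$) holds if $E$ contains a nonzero nonnegative function. Define
\[
E_0=E,\qquad E_{j+1}=E_j+\Span A^{-1}E_j .
\]
Since $A^{-1}$ is continuous, (H$_3$) says that $\bigcup_jE_j$ is dense in $X$.
For a linear operator this would be the Kalman condition.

\begin{theorem}
\label{thm:main}
Assume {\rm(H$_1$)} and {\rm(H$_2$)}, and let $T>0$. The following are equivalent.
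\begin{itemize}
\item[(a)] Hypothesis {\rm(H$_3$)} holds.
\item[(b)] For all $0<t_0<t_1\le T$, $w_0\in L^{m+1}(\Omega)$, $f\in C([0,T];X)$,
$w_1\in C([t_1,T];L^{m+1}(\Omega))$ and $\varepsilon>0$, there is an $E$-control on
$[0,t_0]$ for which the solution of \eqref{eq:pme} satisfies
\[
\sup_{t_1\le t\le T}\|w(t)-w_1(t)\|_{L^{m+1}}<\varepsilon .
\]
\item[(c)] For all $w_T\in X$ and $M,\varepsilon>0$, there is one $E$-control on $[0,T]$
such that $\|w(T)-w_T\|<\varepsilon$ whenever $w_0\in L^{m+1}(\Omega)$, $\|w_0\|\le M$
and $\|f\|_{L^\infty(0,T;X)}\le M$.
\item[(d)] For $w_0=0$ and $f=0$, the states $w(T)$ reached by $E$-controls are dense in $X$.
\end{itemize}
\end{theorem}

\begin{theorem}
\label{thm:one}
Assume {\rm(H$_1$)}, and let $\partial\Omega$ be smooth. For every nonempty open set
$\omega\subset\Omega$ there is a nonnegative $b\in C_c^\infty(\omega)$ such that
$E=\mathbb Rb$ satisfies {\rm(H$_2$)} and {\rm(H$_3$)}. Consequently, {\rm(b)} and
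{\rm(c)} hold with controls of the form $v(x,t)=\mu(t)b(x)$, $\mu\in C([0,T])$.
\end{theorem}

By a solution of \eqref{eq:incl} we mean a solution of \eqref{eq:pme} for some
$w_0\in L^{m+1}(\Omega)$ and some measurable $f$, such that $f(t)\in\mathcal G(t,w)$ a.e.\
and $w_0+\mathcal H(w)=\bar w$. Statement (c) has the following immediate consequence.

\begin{corollary}
\label{cor:incl}
Assume {\rm(H$_1$)}--{\rm(H$_3$)}, and suppose that all values of $\mathcal G$ and
$\mathcal H$ lie in a bounded subset of $X$. For all $\bar w,w_T\in X$ and
$\varepsilon>0$ there is an $E$-control for which every solution of \eqref{eq:incl}
satisfies $\|w(T)-w_T\|<\varepsilon$.
\end{corollary}

The corollary needs no continuity, convexity, compactness or smallness. It does not
assert that solutions exist; Section~\ref{sec:4} gives a case in which they do.

We begin the proofs with the two elementary controls. Fix a nonnegative
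$\theta\in C_c^\infty(0,1)$ with integral one.

\begin{lemma}[Pulse]
\label{lem:pulse}
Let $b\in E$ and $M>0$. On $(s,s+\tau)$ set
\[
Z(t)=\tau^{-1}\theta\Bigl(\frac{t-s}{\tau}\Bigr)A^{-1}b,\qquad
v(t)=AZ(t)=\tau^{-m}\theta\Bigl(\frac{t-s}{\tau}\Bigr)^mb .
\]
Every trajectory with $\|\cL_sw-v\|\le Mk(t-s)$ satisfies
$\int_s^{s+\tau}\|w-Z\|\,dt\le C\tau^{1-\gamma}$, with $C$ independent of $w$ and $\tau$.
\end{lemma}

\begin{proof}
By \eqref{eq:marchaud},
$\|\cL_sZ-v\|=\|\partial_s^\alpha Z\|\le C\tau^{-1-\alpha}\le C'k(t-s)$ on $(s,s+\tau)$.
Apply \eqref{eq:universal} with $N=0$ and integrate.
\end{proof}

\begin{lemma}[Dither]
\label{lem:dither}
Assume {\rm(H$_2$)}. Given $s<s'$ and $M,\eta>0$, there is an $E$-control $v$ on $[s,s']$
such that every trajectory with $\|\cL_sw-v\|\le Mk(t-s)$ satisfies $[w]_{s,s'}\le\eta$.
\end{lemma}

\begin{proof}
Take $s=0$. By (H$_1$) we can fix $\kappa$ with $\alpha/(m-1)<\kappa<1$. For
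$n\in\mathbb N$ put
\[
\tau=\frac{s'}n,\qquad R=\tau^{-\kappa},\qquad
Z(t)=R\sin(\pi t/\tau)\,A^{-1}b_0,\qquad v=AZ=R^m\varphi(\sin(\pi t/\tau))\,b_0 .
\]
Let $w=w_n$ be any sequence of trajectories as in the statement, for these controls.
It is enough to prove that $[w]_{0,s'}\to0$.

\emph{Step 1. The trajectory is large, but its mass over the first half-period is small.}
By \eqref{eq:marchaud}, $\|\partial_0^\alpha Z\|\le N:=CR\tau^{-\alpha}$. The choice of
$\kappa$ gives $N=o(R^m)$ and $R\tau\to0$. Applying \eqref{eq:universal} to $w$ and $Z$,
we get
\begin{equation}
\label{eq:first}
\mu_n:=\int_0^\tau\|w\|\,dt\le C(R\tau+\tau^{1-\gamma}+\tau N^q)\longrightarrow0 .
\end{equation}
For each compact interval $J\subset(0,s')$, Lemma~\ref{lem:universal} and \eqref{eq:diss} give
\[
\int_J\int_\Omega|w-Z|^{m+1}\le C(1+N)^{1+q}=o(R^{m+1}).
\]
So $(w-Z)/R\to0$ in measure. The distribution of $|Z|/R$ on $\Omega\times(0,s')$ does
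not depend on $n$, and by (H$_2$) it has no atom at zero. Therefore $|w|\to\infty$ in measure.

\emph{Step 2. Consecutive half-periods cancel.}
On $(0,s'-\tau)$ define $\hat w(t)=-w(t+\tau)$. The operator $A$ is odd and
$v(t+\tau)=-v(t)$. Hence \eqref{eq:restart} and \eqref{eq:abel}, with $a=\tau$, give
\[
\|\cL_0\hat w(t)-v(t)\|\le Mk(t+\tau)+\mu_nk(t)\le(M+\mu_n)k(t).
\]
Apply Lemma~\ref{lem:stiff} to $w$ and $\hat w$ on $(0,s'')$ for any fixed $s''<s'$, and
use \eqref{eq:universal} on $(s'',s'-\tau)$. Letting $s''\to s'$, we conclude that
\[
\nu_n:=\int_0^{s'-\tau}\|w(t)+w(t+\tau)\|\,dt\longrightarrow0 .
\]

\emph{Step 3. Summation.}
The derivative of $a\mapsto\int_a^{a+\tau}\|w\|$ is at most $\|w(a)+w(a+\tau)\|$.
Thus the integral of $\|w\|$ over any interval of length $\tau$ is at most $\mu_n+\nu_n$.
Cut a given subinterval of $(0,s')$ into blocks of length $2\tau$ and one shorter
remainder. The integral of $w$ over a block $(a,a+2\tau)$ is
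$\int_a^{a+\tau}(w(t)+w(t+\tau))\,dt$. It follows that
$[w]_{0,s'}\le\nu_n+2(\mu_n+\nu_n)\to0$.
\end{proof}

We now combine these controls to prescribe the memory.

\begin{definition}
For $0\le s<s'<T$, let $\cP(E;s,s')$ be the set of $\psi\in C([s',T];X)$ with the
following property. For all $M,\eta>0$ there is an $E$-control $v$ on $[s,s']$ such that
every trajectory on $(s,s')$ with $\|\cL_sw-v\|\le Mk(t-s)$ satisfies
\[
\|\cM_{s,s'}w(t)-\psi(t)\|\le\eta\,k(t-s'),\qquad s'<t\le T .
\]
\end{definition}

This set is closed under uniform convergence, because $k(t-s')\ge k(T)$.

\begin{proposition}
\label{prop:memory}
Under {\rm(H$_1$)}--{\rm(H$_3$)}, $\cP(E;s,s')=C([s',T];X)$ for all $0\le s<s'<T$.
\end{proposition}

\begin{proof}
Steps 1--3 use only (H$_1$) and (H$_2$), so they apply to each $E_j$ in place of $E$.

\emph{Step 1.} If $s<\sigma_1<\dots<\sigma_L<s'$ and $b_1,\dots,b_L\in E$, then
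\begin{equation}
\label{eq:sums}
\psi(t)=\sum_{i=1}^Lk(t-\sigma_i)A^{-1}b_i
\end{equation}
belongs to $\cP(E;s,s')$.

Fix $M$ and $\eta\le1$, and put $M'=M+1+\sum_i\|A^{-1}b_i\|$. On each interval
$(\sigma_i,\sigma_i+\tau)$ use the pulse of Lemma~\ref{lem:pulse} for $b_i$, and call its
profile $Z_i$. Choose $\tau$ so small that these intervals have disjoint closures in
$(s,s')$ and that the error in the lemma, with constant $M'$, is at most
$\eta'=\eta/(4L+2)$. On each of the $L+1$ remaining intervals use the control of
Lemma~\ref{lem:dither}, with constants $M'$ and $\eta'$. Let $v$ be the resulting
$E$-control, and let $Z=\sum_iZ_i$.

Let $w$ be a trajectory with $\|\cL_sw-v\|\le Mk(t-s)$. We claim that $[w-Z]\le\eta'$ on
each of the $2L+1$ intervals. Suppose that this is known for the intervals preceding the
one that starts at $a$. Then $[w]_{s,a}\le1+\sum_i\|A^{-1}b_i\|$. By \eqref{eq:restart}
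and \eqref{eq:abel}, $\|\cL_aw-v\|\le M'k(t-a)$. The relevant lemma therefore applies on
the next interval, and the claim follows by induction.

Thus $[w-Z]_{s,s'}\le\eta/2$, and \eqref{eq:abel} gives
$\|\cM_{s,s'}(w-Z)(t)\|\le\frac\eta2k(t-s')$. Finally, $\cM_{s,s'}Z\to\psi$ uniformly on
$[s',T]$ as $\tau\to0$. A sufficiently small choice of $\tau$ completes the step.

\emph{Step 2.} The set $\cP(E;s,s')$ contains every continuous function with values in
the closure of $\Span A^{-1}E$.

The functions $k(\cdot-\sigma)$, $s<\sigma<s'$, span a dense subspace of $C([s',T])$.
Indeed, let a measure $\nu$ annihilate them. Differentiating in $\sigma$ at one point
$\sigma_0$ gives $\int(t-\sigma_0)^{-1-\alpha-j}\,d\nu(t)=0$ for all $j\ge0$, and the
Weierstrass theorem gives $\nu=0$. Next, $cA^{-1}b=A^{-1}(\varphi(c)b)$, so scalar
coefficients can be absorbed into the $b_i$. Coinciding times $\sigma_i$ can be separated
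by a small perturbation. Hence the sums \eqref{eq:sums} are dense among the functions in
question, and Step 1 applies.

\emph{Step 3.} If $s<a<s'$, then $\cP(E_1;a,s')\subset\cP(E;s,s')$.

Let $\psi\in\cP(E_1;a,s')$, $M>0$ and $0<\eta\le1$. Take an $E_1$-control $v^*$ on $[a,s']$
that corresponds to $\psi$ with constants $M+1$ and $\eta/2$. As its range is
finite-dimensional, we can write $v^*=v_2+\psi_1$, where $v_2$ is an $E$-control and
$\psi_1$ is a $(\Span A^{-1}E)$-control on $[a,s']$. Extended by zero, $\psi_1$ is
continuous on $[a,T]$. Step 2 provides an $E$-control $v_1$ on $[s,a]$ that corresponds to
$\psi_1$ with constants $M$ and $\eta/2$.

Put $v=v_1+v_2$ and let $\|\cL_sw-v\|\le Mk(t-s)$ on $(s,s')$. Then
\begin{equation}
\label{eq:phase1}
\|\cM_{s,a}w(t)-\psi_1(t)\|\le\tfrac\eta2k(t-a),\qquad a<t\le T.
\end{equation}
On $(a,s')$, formula \eqref{eq:restart} gives
\[
\cL_aw-v^*=(\cL_sw-v)+(\cM_{s,a}w-\psi_1),
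\]
whose norm is at most $(M+1)k(t-a)$. By the choice of $v^*$,
$\|\cM_{a,s'}w(t)-\psi(t)\|\le\frac\eta2k(t-s')$ for $t>s'$. For such $t$ we have
$\psi_1(t)=0$. Adding \eqref{eq:phase1} proves the step.

\emph{Step 4.} By Step 3 applied $j$ times, and Step 2 applied to $E_j$, the set
$\cP(E;s,s')$ contains all continuous functions with values in $\Span A^{-1}E_j$. These
spaces increase with $j$. By (H$_3$) and the continuity of $A^{-1}$, the closure of their
union contains $A^{-1}X=D(A)$, so it equals $X$. Piecewise affine approximation and the
closedness of $\cP(E;s,s')$ finish the proof.
\end{proof}

The error in Proposition~\ref{prop:memory} is not integrable at the time when the control
stops, so \eqref{eq:contraction} cannot be used directly. To get around this we make the
memory produce a period of large amplitude, during which Lemma~\ref{lem:stiff} absorbs the error.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
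Each of (b) and (c) implies (d). In Steps 1--3 we assume (a).

\emph{Step 1. Tracking in $X$.}
Fix $0<t_0<s_1<s_2<s_3<t_1\le T$. Let $w^*$ be a smooth function on $\Omega\times[t_0,T]$
with compact support in $\Omega\times(s_2,T]$. Let $F_0\in C([t_0,T];X)$ and $M>0$, $N\ge0$
be given. Choose a smooth function $\vartheta$ that is positive on $(t_0,s_2)$ and zero
elsewhere, and put
\[
w_n^*=w^*+n\vartheta(t)A^{-1}b_0,\qquad \psi_n=\cL_{t_0}w_n^*-F_0 .
\]
The two terms of $w_n^*$ have disjoint supports in time, so
$Aw_n^*=Aw^*+(n\vartheta)^mb_0$. Since $\varphi\in C^1$, it follows that
$\psi_n\in C([t_0,T];X)$. Proposition~\ref{prop:memory} provides an $E$-control $v_n$ on
$[0,t_0]$ that corresponds to $\psi_n$ with constants $M$ and $1/n$.

Let $w_n$ solve \eqref{eq:pme} with control $v_n$. The data $w_0,f$ may depend on $n$,
provided that $F=g_{1-\alpha}w_0+f$ satisfies
\begin{equation}
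\label{eq:data}
\|F(t)\|\le Mk(t)\ \text{ on }(0,t_0),\qquad \|F(t)-F_0(t)\|\le N\ \text{ on }(t_0,T).
\end{equation}
On $(t_0,T)$ put $p_n=w_n-w_n^*$. By \eqref{eq:restart},
\begin{equation}
\label{eq:pn}
\partial_{t_0}^\alpha p_n+Aw_n-Aw_n^*=e_n,\qquad
\|e_n(t)\|\le N+n^{-1}k(t-t_0).
\end{equation}
By (H$_2$), $|w_n^*|\to\infty$ a.e.\ on $\Omega\times(t_0,s_2)$. Lemma~\ref{lem:stiff} yields
\begin{equation}
\label{eq:layer}
\int_{t_0}^{s_2}\|p_n\|\,dt\longrightarrow0 .
\end{equation}

Take a smooth $\chi$ with $0\le\chi\le1$, equal to $0$ on $[t_0,s_1]$ and to $1$ on
$[s_2,T]$. The integrand in \eqref{eq:comm} vanishes for $\sigma\ge s_2$, so
\[
\|\mathcal C_\chi p_n\|\le C\,I_{t_0}^{1-\alpha}\bigl(\mathbf 1_{(t_0,s_2)}\|p_n\|\bigr).
\]
The vector $p_n/\|p_n\|$, taken to be zero where $p_n=0$, is a subgradient of the norm at
$\chi p_n$. Lemma~\ref{lem:convex} and the monotonicity of $A$ therefore give
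$\partial_{t_0}^\alpha\|\chi p_n\|\le\chi\|e_n\|+\|\mathcal C_\chi p_n\|$. Applying
$I_{t_0}^\alpha$, we get
\[
\chi\|p_n\|\le I_{t_0}^\alpha(\chi\|e_n\|)+C\int_{t_0}^{s_2}\|p_n\|\,dt .
\]
Since $p_n$ is continuous, \eqref{eq:pn} and \eqref{eq:layer} imply
\begin{equation}
\label{eq:track}
\limsup_{n\to\infty}\ \sup_{s_2\le t\le T}\|w_n(t)-w^*(t)\|\le N\,g_{1+\alpha}(T-t_0).
\end{equation}

\emph{Step 2. Proof of {\rm(c)}.}
Denote by $M_0$ the bound on the data in (c). For any $t_0\in(T/2,T)$, all these data
satisfy \eqref{eq:data} with $F_0=0$, $N=M_0(1+g_{1-\alpha}(T/2))$ and a common $M$.
Choose $t_0$ with $Ng_{1+\alpha}(T-t_0)<\varepsilon/2$, take $t_1=T$, and choose $w^*$ with
$\|w^*(T)-w_T\|<\varepsilon/2$. Estimate \eqref{eq:track} holds for every sequence of
admissible data. Hence, for large $n$, the control $v_n$ works for all of them at once.

\emph{Step 3. Proof of {\rm(b)}.}
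Take $F_0=g_{1-\alpha}w_0+f$ and $N=0$. The target $w_1$ can be approximated in
$C([t_1,T];L^{m+1})$ by functions $w^*$ as in Step 1. It remains to improve the
convergence in \eqref{eq:track} from $X$ to $L^{m+1}$ on $[t_1,T]$.

Take a smooth $\zeta$ with $0\le\zeta\le1$, equal to $0$ on $[t_0,s_3]$ and to $1$ on
$[t_1,T]$. Then $\zeta w_n=\zeta(w^*+p_n)$, and \eqref{eq:comm}, \eqref{eq:pn} give
\[
\partial_{t_0}^\alpha(\zeta w_n)+\zeta Aw_n=F_n
:=\zeta(\cL_{t_0}w^*+e_n)+\mathcal C_\zeta(w^*+p_n).
\]
The functions $F_n$ vanish for $t\le s_3$. They are bounded in $L^\infty(t_0,T;X)$ by
\eqref{eq:layer} and \eqref{eq:track}, because the kernel of $\mathcal C_\zeta$ is
$O((t-\sigma)^{-\alpha})$ and $s_3>s_2$. Put $\phi_n=\Phi(\zeta w_n)$ and
$\phi=\Phi(\zeta w^*)$. Lemma~\ref{lem:convex}, with $\xi=A(\zeta w_n)=\zeta^mAw_n\in L^2$, gives
\begin{equation}
\label{eq:energy}
\partial_{t_0}^\alpha\phi_n\le\zeta^m\|F_n\|\,\|Aw_n\|-\zeta^{m+1}\|Aw_n\|^2
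\le\tfrac14\|F_n\|^2\le C .
\end{equation}
In particular, the $\phi_n$ are uniformly bounded. By \eqref{eq:integrated},
\eqref{eq:diss} and \eqref{eq:track}, $w_n\to w^*$ in $L^{m+1}(\Omega\times J)$ for every
compact interval $J\subset[s_2,T)$. So $\phi_n\to\phi$ in measure. It follows that
$\rho_\lambda*\phi_n\to\rho_\lambda*\phi$ uniformly for each $\lambda$.

Convolving \eqref{eq:energy} with $\rho_\lambda$ and using \eqref{eq:yosida}, we obtain
\[
\phi_n\le\rho_\lambda*\phi_n+C/\lambda .
\]
This holds a.e., and hence everywhere on $[t_0,T]$, since the left side is lower
semicontinuous and the right side is continuous. Also $\rho_\lambda*\phi\to\phi$ uniformly
as $\lambda\to\infty$, because $\phi$ is continuous and vanishes near $t_0$. Therefore
\[
\limsup_{n\to\infty}\ \sup_{t_0\le t\le T}(\phi_n(t)-\phi(t))\le0 .
\]
Now let $\tau_n\to t$ in $[t_1,T]$. We have shown that $w_n(\tau_n)\to w^*(t)$ in $X$ and
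that $\limsup\|w_n(\tau_n)\|_{L^{m+1}}\le\|w^*(t)\|_{L^{m+1}}$. By uniform convexity,
$w_n(\tau_n)\to w^*(t)$ in $L^{m+1}$. The same is true along any subsequence, which gives
uniform convergence on $[t_1,T]$.

\emph{Step 4. {\rm(d)} implies {\rm(a)}.}
Let $S\supset E$ be a closed subspace with $A^{-1}S\subset S$, and let $P$ be the
orthogonal projection onto $S$. For $w\in D(A)$ and $z=Aw$ we have $A^{-1}Pz\in S$, so
\[
\langle Aw,w-Pw\rangle=\langle z-Pz,w\rangle
=\langle z-Pz,A^{-1}z-A^{-1}Pz\rangle\ge0 .
\]
Let $w$ solve \eqref{eq:pme} with $w_0=0$, $f=0$ and an $E$-control.
Lemma~\ref{lem:convex} with $\Psi=\operatorname{dist}(\cdot,S)$ gives
$\partial_0^\alpha\operatorname{dist}(w,S)\le0$. Hence $w(T)\in S$, and (d) forces $S=X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{Step 1. Choice of $b$.}
Fix a nonempty open set $\omega'\Subset\omega$ and a compact nowhere dense set
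$\Sigma\subset\omega'$ of positive measure. Choose balls $B_n$ with radii tending to zero
such that the closed doubled balls $\overline{2B_n}$ are pairwise disjoint subsets of
$\omega'\setminus\Sigma$, and every point of $\Sigma$ is the limit of a subsequence of
the $B_n$. This can be done inductively, since $\Sigma$ is nowhere dense and has positive
distance from the finitely many balls already chosen.

Let $\zeta_n$ be a smooth radial bump that equals $1$ on $B_n$, vanishes outside $2B_n$,
and decreases strictly with the radius in between. Choose distinct numbers $a_n>0$ with
$a_n\|\zeta_n\|_{C^n}\le2^{-n}$. Then
\[
V=\sum_na_n\zeta_n\in C_c^\infty(\omega),\qquad
\{V=a_n\}=B_n\ \text{ up to a null set.}
\]
Since $q<1$, the functional $\frac12\int|\nabla h|^2-\frac1{1+q}\int V|h|^{1+q}$ has a
negative minimum on $H^1_0(\Omega)$, attained at some $h\ge0$; cf.\ \cite{BO}. It solves
$-\Delta h=Vh^q$. By elliptic regularity and the maximum principle, $h$ belongs to
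$C^1(\overline\Omega)$ and is positive and smooth in $\Omega$. Set
\[
b=Vh^q\in C_c^\infty(\omega).
\]
Then $Gb=h>0$, which gives (H$_2$). To prove (H$_3$), let $S\ni b$ be a closed subspace
with $A^{-1}S\subset S$.

\emph{Step 2. The nonlinearity generates an algebra.}
By Hopf's lemma, $Gz/h$ is bounded and continuous in $\Omega$ for every $z\in L^\infty(\Omega)$.
Let
\[
\mathcal R=\{Gz/h:\ z\in S\cap L^\infty(\Omega)\},
\]
and let $\cF$ be the $\sigma$-algebra generated by this linear space. For $r=Gz/h\in\mathcal R$
and small real $\epsilon$,
\begin{equation}
\label{eq:binomial}
A^{-1}(b+\epsilon z)=h^q(1+\epsilon r)^q
=\sum_{j\ge0}\binom qj\epsilon^jh^qr^j\in S .
\end{equation}
The series converges uniformly, and none of the binomial coefficients vanishes. Hence
$h^qr^j\in S$ for all $j\ge0$. By polarization, $h^q\psi\in S$ for every $\psi$ in the
algebra generated by $\mathcal R$. This property is preserved under bounded pointwise limits.
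By the monotone class theorem,
\begin{equation}
\label{eq:algebra}
h^q\psi\in S\quad\text{for every bounded $\cF$-measurable }\psi .
\end{equation}

\emph{Step 3. The function $V$ is $\cF$-measurable up to a null set.}
For bounded $\psi$ put $\mathcal K\psi=G(h^q\psi)/h$. The operator $\mathcal K$ is injective
and is symmetric with respect to the measure $d\nu=h^{1+q}dx$. By \eqref{eq:algebra} it maps
bounded $\cF$-measurable functions into $\mathcal R$. Moreover, $\mathcal KV=1$.

Let $V_0$ be the conditional expectation of $V$ with respect to $\cF$ and $\nu$, and let
$\xi=V-V_0$. The function $\mathcal K\xi=1-\mathcal KV_0$ is bounded and $\cF$-measurable,
and so is $\mathcal K^2\xi$. Thus
\[
\int(\mathcal K\xi)^2\,d\nu=\int\xi\,\mathcal K^2\xi\,d\nu=0,
\]
and $\xi=0$ a.e. In particular, each $B_n$ agrees up to a null set with a set of $\cF$.
Therefore $\mathcal K1$ and all the functions $\mathcal K\mathbf 1_{B_n}$ belong to $\mathcal R$.

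\emph{Step 4. These functions separate points.}
Suppose that they all take the same values at two points $x\ne x'$. With $G(x,y)$ the
Green function, put
\[
\Theta(y)=\frac{G(x,y)}{h(x)}-\frac{G(x',y)}{h(x')} .
\]
Then $\int_\Omega\Theta h^q=0$ and $\int_{B_n}\Theta h^q=0$ for all $n$. So $\Theta$ has a
zero in each $B_n$ whose closure avoids $x$ and $x'$. By continuity, $\Theta$ vanishes on
$\Sigma\setminus\{x,x'\}$, a set of positive measure.

If $d\ge2$, then $\Theta$ is harmonic on the connected set $\Omega\setminus\{x,x'\}$, so it
vanishes there identically. This is impossible, as it has a pole at $x$. If $d=1$, then
$\Theta$ is continuous, piecewise affine with corners at $x$ and $x'$, and zero at both
endpoints. It must vanish on one of its three affine pieces, hence at $x$ or at $x'$.
It then has constant sign and is not identically zero, contrary to $\int_\Omega\Theta h^q=0$.

These countably many functions thus define an injective continuous map
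$\Omega\to\mathbb R^{\mathbb N}$. Every compact subset of $\Omega$ is the preimage of its
compact image, so it belongs to $\cF$. Hence $\cF$ is the Borel $\sigma$-algebra. By
\eqref{eq:algebra}, $S$ contains $C_c^\infty(\Omega)$, and $S=X$.
\end{proof}


\section{An Example}
\label{sec:4}

Take $\Omega=(0,\pi)$, $m=2$ and any $0<\alpha<1$. Consider the fractional Boussinesq
inclusion with delay
\begin{equation}
\label{eq:ex1}
D_t^\alpha w-(|w|w)_{xx}\in[-1,1]\int_0^t\arctan w(x,|\sin s|)\,ds
+\mu_1(t)\sin x+\mu_2(t)\sin2x,
\end{equation}
with $w(0,t)=w(\pi,t)=0$ and the nonlocal condition
\begin{equation}
\label{eq:ex2}
w(x,0)+\sum_{j=1}^\ell c_j(x)\arctan\Bigl(\int_0^\pi w(y,\tau_j)\sin y\,dy\Bigr)=\bar w(x).
\end{equation}
The times $\tau_j\in(0,T]$ and the functions $c_j,\bar w\in L^3(0,\pi)$ are arbitrary.
The integral in \eqref{eq:ex2} is the pairing between $H^{-1}$ and $H^1_0$.

Solutions exist for all continuous $\mu_1,\mu_2$. To see this, select the value $0$ of the
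multi-valued term and look for an initial state $\bar w-\sum_j\xi_jc_j$ with
$\xi\in[-\pi/2,\pi/2]^\ell$. By \eqref{eq:contraction}, the arctangents in \eqref{eq:ex2}
define a continuous map of this cube into itself. Brouwer's theorem gives a fixed point.

Here $E=\Span\{\sin x,\sin2x\}$, and (H$_2$) holds with $b_0=\sin x$. For small $\epsilon$,
\[
A^{-1}(\sin x+\epsilon\sin2x)=(\sin x)^{1/2}\Bigl(1+\frac\epsilon2\cos x\Bigr)^{1/2}.
\]
As in \eqref{eq:binomial}, a closed invariant subspace containing $E$ contains
$(\sin x)^{1/2}Q(\cos x)$ for every polynomial $Q$. These functions are dense, so (H$_3$) holds.
The multi-valued and nonlocal terms are bounded. By Corollary~\ref{cor:incl}, one pair
$(\mu_1,\mu_2)$ brings every solution of \eqref{eq:ex1}--\eqref{eq:ex2} within a prescribed
$H^{-1}$ distance of a prescribed final state. If these two terms are removed,
Theorem~\ref{thm:main} gives uniform approximation in $L^3(0,\pi)$ of any continuous path on
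$[t_1,T]$, by controls that stop at any chosen $t_0\in(0,t_1)$.

Neither of the two controls can be dropped for \eqref{eq:pme}. The distributions that are
even about $\pi/2$ form a closed subspace invariant under $A^{-1}$, and so do the odd ones.
Step 4 of the proof of Theorem~\ref{thm:main} then applies. For the linear equation, the two
controls together would act on only two Fourier modes.


\section{Conclusion}
\label{sec:5}

For $0<\alpha<1$ and $m>1+\alpha$, the memory of the fractional porous medium equation can
serve as a control distributed over the whole domain. Under (H$_2$), the invariant subspace
condition (H$_3$) characterizes three properties at once: approximate controllability of the
final state, approximate controllability of the path after the control has stopped, and
open-loop steering in the presence of bounded disturbances. On a smooth domain, one
suitably chosen localized profile satisfies the condition.

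We have not settled the range $1<m\le1+\alpha$, and we do not claim that controllability
fails there. The restriction enters through the integrability of $t^{-(1+\alpha)/m}$ in
Lemma~\ref{lem:universal} and through the choice of amplitude in Lemma~\ref{lem:dither}.
Our controls are large and change sign, and the proof gives no estimate of their cost.
Neutral terms under the fractional derivative, and the stochastic part of the question
in \cite{DT}, are not treated here.


\end{document}
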